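# How Many Responses Does It Take to Rank Social Simulators? The Exact Subjectivity Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM-based social simulators are judged by how close their action distributions are to those of people, but recorded responses give only a few draws from each human distribution. Wang, Chen and Wen (2026) state that ranking simulators requires $\Omega(K^{2s})$ responses per context, where $K$ is the number of actions and $s$ is the normalized entropy, their *subjectivity coefficient*. Their proof covers one nearly uniform context and an error gap that vanishes with $K$. We determine the exact exponent for every fixed $s\in(0,1]$ and every fixed gap $\varepsilon\in(0,1/2)$ in average total variation. Responses are independent, no smoothness across contexts is assumed, and the failure probability must vanish as $K\to\infty$.

With unlimited contexts, comparing two simulators takes $K^{\min\{1/2,\,s/(4\varepsilon)\}+o(1)}$ responses per context. The best metric that scores each simulator separately takes $K^{\min\{1/2,\,s/(2\varepsilon)\}+o(1)}$, which is the square when $s\le\varepsilon$. Both exponents double when the number of contexts is polynomial in $K$. More generally, outside one critical sampling exponent, we find the smallest resolvable gap for any fixed number of simulators. With one response in each of many contexts, this gap is $1$ for metrics, $1/2$ for ranking two or three simulators jointly, and $4-2\sqrt3$ for six or more.

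## 1 Introduction

LLM-based social simulation aims to reproduce how people respond to surveys and other decision problems. One person may respond differently on different occasions, so the target in each context is a distribution over actions. A basic question for benchmark design is how often each context must be answered before one can tell which simulator is better.

Wang, Chen and Wen (2026) study this question through the normalized entropy $s$ of the response distribution. They state that reliable ranking needs $\Omega(K^{2s})$ responses per context, and this cost motivates their pooling method, SALT. The supporting proposition has $s=1-o(1)$, a single context, and two models whose errors differ by order $K^{-3/2}$. It leaves open whether subjectivity obstructs the detection of a large gap, and whether many contexts can replace repetition.

We answer both questions as $K\to\infty$. A benchmark with $N$ contexts and $m$ responses in each can resolve probabilities down to about $1/M$, where $M=m\min\{m,\log(eN)\}$. Subjectivity determines how much mass $w$ can lie below this level. The cost of that hidden mass depends on how simulators are compared. The best per-simulator score resolves gaps down to $w$, while a direct comparison of two simulators resolves gaps down to $w/2$.

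In summary, the contributions are at three levels.

(i) At the problem level, we prove lower bounds for all evaluation metrics and for all rules that rank a fixed number $T$ of simulators (Theorems 1 and 2).

(ii) At the method level, we construct a metric and a ranking rule that attain these bounds, including their constants (Theorem 3).

(iii) At the data level, we obtain the exact exponent of the number of responses needed per context (Corollary 2).

## 2 Preliminaries

### 2.1 Formulation of the Ranking Problem

There are $N$ contexts with $K$ actions each. Context $i$ has an unknown response distribution $p_i$. A simulator is a known list $q=(q_i)_{i\le N}$ of distributions, and its error is
$$
\operatorname{Err}(q)=\frac1N\sum_i D_{\rm TV}(p_i,q_i)=1-\frac1N\sum_{i,k}\min\{p_{ik},q_{ik}\}.
$$
We call a sum of such minima an *overlap*. The data $Y$ consist of $m$ draws from each $p_i$, all independent. The only assumption on $p$ is a bound on its average subjectivity:
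$$
\frac1N\sum_i\frac{H(p_i)}{\log K}\le s. \tag{1}
$$
Here $H$ is Shannon entropy, and logarithms are natural.

### 2.2 The Ideal Evaluation Target

**Definition 1 (Metrics and ranking rules).** A *metric* is any real-valued function $S(q,Y)$ of one simulator and the data. It is $\varepsilon$-correct on a pair $q,q'$ if $\operatorname{Err}(q)+\varepsilon\le\operatorname{Err}(q')$ implies $S(q,Y)<S(q',Y)$.

A *$T$-ranking rule* maps $T$ simulators and the data to a linear order. It is $\varepsilon$-correct if it puts $q$ ahead of $q'$ whenever $\operatorname{Err}(q)+\varepsilon\le\operatorname{Err}(q')$. Both kinds of procedure may be randomized.

Error rate, perplexity and any divergence from the empirical frequencies are metrics. A metric need not be an average over contexts.

Throughout, $s\in(0,1]$ and $T\ge2$ are fixed and $K\to\infty$. The sizes $N$ and $m$ depend on $K$ and satisfy
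$$
Nm\to\infty,\qquad \frac{\log M}{\log K}\to\mu\in[0,\infty]\setminus\{1\},\qquad M:=m\min\{m,\log(eN)\}. \tag{2}
$$

**Definition 2 (Resolution).** A gap $\varepsilon>0$ is *resolvable* if some sequence of procedures is $\varepsilon$-correct with probability tending to one, uniformly over the simulators and over $p$ satisfying (1). The *resolution* is the infimum of the resolvable gaps.

All results are expressed through the *hidden mass*
$$
w=\begin{cases}\min\{1,s/\mu\}&\text{if }\mu<1,\\ 0&\text{if }\mu>1,\end{cases}
\qquad\text{with } s/0=\infty. \tag{3}
$$
To interpret it, note that spreading mass $w$ over $K^\mu$ actions costs entropy about $w\mu\log K$.

## 3 Lower-Bound Analysis of Simulator Ranking

### 3.1 Evaluation Metric Analysis

Wang, Chen and Wen show that accuracy can prefer the worse of two simulators. With too few responses per context, every metric has a comparable defect.

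**Theorem 1 (Every metric loses the whole hidden mass).** Assume (2) with $\mu<1$, and fix an integer $n\ge2$ and $\delta>0$. For every sequence of metrics and all large $K$, there are a target $p$ with $H(p_i)\le s\log K$ in every context and simulators $q,q'$ such that
$$
\operatorname{Err}(q)\le \frac wn+\delta,\qquad \operatorname{Err}(q')\ge w-\delta,\qquad 
\Pr\{S(q,Y)\ge S(q',Y)\}\ge\frac1n-o(1).
$$

The proof is given in Appendix C.3. It arranges $n$ simulators in a circle. Each is far better than its predecessor under some target, and these targets produce almost the same data. No score can decrease all the way around the circle.

### 3.2 Joint Ranking Analysis

A ranking rule sees all the simulators at once and can do better. Consider a large block of actions with human mass $x$, on which two simulators spread masses $a$ and $b$ uniformly. The data reveal $x$ but not how it is spread. The largest overlap advantage that the first simulator can have on the block is
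$$
\gamma(x;a,b)=(1-b/a)_+\min\{x,a\},\qquad \gamma(x;0,b)=0 .
$$
Ranking is impossible when such advantages form a cycle.

**Definition 3 (Cycle value).** A *cycle* of length $n$ and mass at most $w$ consists of finitely many blocks $j$ and numbers $w_j,a_{tj}\ge0$, $t\in\mathbb Z_n$, with $\sum_jw_j\le w$ and $\sum_{t,j}a_{tj}\le n$. Define
$$
G_T(w)=\sup\ \frac1n\sum_{t\in\mathbb Z_n}\sum_j\gamma(w_j;a_{tj},a_{t-1,j}),
$$
where the supremum is over all such cycles with $2\le n\le T$.

**Proposition 1 (Values of $G_T$).** On $[0,1]$, the function $G_T$ is nondecreasing and 1-Lipschitz, and $G_T(w)\le(1-1/T)w$. Moreover:

(a) $G_2(w)=w/2$, and $G_T(w)\ge(1-1/T-w^{1/(T-2)})\,w$ for $T\ge3$.

(b) $G_3(w)=w(2-w)/(3-w)$.

(c) $G_T(1)=4-2\sqrt3\approx0.536$ for every $T\ge6$.

**Theorem 2 (Lower bound for joint ranking).** Assume (2) with $\mu<1$, and let $\varepsilon<G_T(w)$. For every sequence of $T$-ranking rules and all large $K$, there are $T$ simulators and a target with $H(p_i)\le s\log K$ in every context for which the following holds. With probability at least $1/T-o(1)$, the error of the simulator ranked first exceeds the smallest error by more than $\varepsilon$.

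The proofs are given in Appendices C.1 and C.4. The bound thus applies even when only a winner is wanted. For $T=2$, no rule asymptotically beats a coin flip.

## 4 Cycle-Aware Ranking

We now match both bounds. The first step is to identify what the data can estimate. Call a threshold $\tau$ *admissible* if $\tau=1$, or if $\tau=K^{-\nu}$ for a fixed $\nu\in(0,\mu)$.

**Lemma 1 (Estimable functionals).** Assume (2), and let $\tau$ be admissible. Let $F_{ik}:[0,1]\to\mathbb R$ be known 1-Lipschitz functions that vanish at $0$ and are linear on $[0,\tau]$. Then $N^{-1}\sum_{i,k}F_{ik}(p_{ik})$ has an estimator whose expected absolute error tends to zero, uniformly over $p$ and the functions.

Put $\ell_{ik}=\min\{p_{ik},\tau\}$ and $w_\tau=N^{-1}\sum_{i,k}\ell_{ik}$. Split the overlap as $1-\operatorname{Err}(q)=V(q)+R(q)$, where
$$
V(q)=\frac1N\sum_{i,k}\bigl(\min\{p_{ik},q_{ik}\}-\min\{\ell_{ik},q_{ik}\}\bigr),\qquad
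R(q)=\frac1N\sum_{i,k}\min\{\ell_{ik},q_{ik}\}\in[0,w_\tau]. \tag{4}
$$
Lemma 1 gives an estimator $\hat V(q)$. Our metric is $S(q,Y)=-\hat V(q)$.

To rank $q^1,\dots,q^T$ jointly, fix a large integer $r$ and let $\sigma_{ik}=\sum_tq^t_{ik}$. Give the pair $(i,k)$ the *type*
$$
c=\bigl(\lfloor rq^t_{ik}/\sigma_{ik}\rfloor\bigr)_{t\le T},
$$
with $c=0$ if $\sigma_{ik}=0$. Round the simulators down to $\tilde q^t_{ik}=\sigma_{ik}c_t/r$. For each of the at most $(r+1)^T$ types, define
$$
w_c=\frac1N\sum_{(i,k)\text{ of type }c}\ell_{ik},\qquad a_{tc}=\frac1N\sum_{(i,k)\text{ of type }c}\tilde q^t_{ik}.
$$
The following quantity bounds how much better simulator $t$ can be than simulator $u$:
$$
U(t,u)=V(q^t)-V(q^u)+\sum_c\gamma(w_c;a_{tc},a_{uc})+\frac Tr. \tag{5}
$$
Lemma 1 also estimates each $w_c$. Substituting the estimates, with those of $w_c$ truncated at zero, gives $\hat U$. The rule outputs an order that minimizes the largest $\hat U(t,u)$ over pairs with $u$ placed ahead of $t$.

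**Theorem 3 (Matching upper bounds).** Assume (1) and (2). With suitable $\tau$ and $r$, the metric resolves every gap $\varepsilon>w$, and the ranking rule resolves every gap $\varepsilon>G_T(w)$.

The proofs are given in Appendices C.5 and C.6.

## 5 Consequences for Benchmark Design

Theorems 1–3 give the main result.

**Corollary 1 (Exact resolution).** Under (1) and (2), the resolution of metrics is $w$, and the resolution of $T$-ranking rules is $G_T(w)$.

When $m=1$ and $N\to\infty$, we have $w=1$. No metric then resolves any gap below $1$. In contrast, any fixed number of simulators can be ordered so that every fixed gap above $4-2\sqrt3$ is respected. At the other extreme, $G_T(w)\sim(1-1/T)w$ as $w\to0$, so there the benefit of joint ranking fades as the list grows.

**Corollary 2 (Responses per context).** Fix $\varepsilon\in(0,1/2)$, and let $m=K^{\alpha+o(1)}$ with $Nm\to\infty$. The gap $\varepsilon$ is resolvable if $\alpha$ exceeds the entry below, and is not resolvable if $\alpha$ is smaller than it.

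| Procedure | $1\le N\le K^{O(1)}$ | $N\ge e^m$ |
|---|---|---|
| Direct comparison of two simulators | $\min\{1,\ s/(2\varepsilon)\}$ | $\min\{1/2,\ s/(4\varepsilon)\}$ |
| Metric | $\min\{1,\ s/\varepsilon\}$ | $\min\{1/2,\ s/(2\varepsilon)\}$ |

The impossibility statements in the last column hold for every $N$.

*Proof.* The two columns have $\mu=\alpha$ and $\mu=2\alpha$. Compare $\varepsilon$ with $w/2$ and with $w$, using (3). If $\alpha$ exceeds the entry and $\mu=1$, first discard responses to lower $\alpha$ slightly. For arbitrary $N$ we have $M\le m^2$, so along a subsequence $\mu$ exists and is at most $2\alpha$. ∎

The result has three implications.

First, the exponent $2s$ is not the general answer for a fixed gap. Even with unlimited contexts, the true exponent exceeds $2s$ by the factor $1/(8\varepsilon)$ when $s\le2\varepsilon<1/4$. When $s>1/2$, it is below $2s$ even with one context.

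Second, adding contexts can reduce the required repetition to its square root and no further. Polynomially many contexts do not change the exponent.

Third, when $s\le\varepsilon$, reporting one number per simulator squares the repetition needed, up to a factor $K^{o(1)}$.

## 6 Conclusion

We determined the asymptotic resolution of simulator ranking in total variation, outside one critical sampling exponent. Subjectivity and the two sample sizes matter only through the hidden mass $w$. Metrics lose all of this mass, while joint ranking loses the cycle value $G_T(w)$. Future work includes the critical case $\mu=1$ and lists of simulators that grow with $K$.

# Appendix

## A Limitations

The results are worst-case and asymptotic in $K$, so they give no numerical prescription for questions with a handful of options. They concern independent draws, not modal answers or elicited probabilities. We assume no smoothness across contexts. The hard instances satisfy SALT's $L$-Lipschitz assumption when contexts are at least $1/L$ apart, but denser contexts may make ranking easier. The loss also matters: for squared Euclidean error, the Brier score resolves every fixed gap from one response in each of many contexts.

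## B Related Work and Positioning

**Estimation on large alphabets.** For one context, estimating total variation to constant accuracy takes order $K/\log K$ samples (Valiant and Valiant, 2011; Jiao et al., 2018). This accounts for the cap $1$ in Corollary 2. Han et al. (2015) show that the minimax $\ell_1$ risk of learning one distribution of entropy at most $H$ from $m$ samples is asymptotically $H/\log m$. Bounding the mass of small probabilities by the entropy is taken from that line of work. A lower bound for estimation does not by itself apply to ranking, since a score need not estimate the error. Our bounds apply to arbitrary scores and to any number of contexts.

**Hypothesis selection and evaluability.** One can select a hypothesis within a factor 3 of the best (Yatracos, 1985). Bousquet et al. (2019) prove this factor optimal by a birthday argument, which hides the fine structure of the target as our constructions do. The factor 3 yields additive error $2/3$ for the winner. Corollary 1 gives the optimal additive error, for the whole order as well as the winner. Aiyer et al. (2026) formalize both score functions and pairwise evaluation algorithms, and show that perplexity cannot rank in total variation within any constant factor. Theorem 1 covers every score, and Theorem 3 shows that it is sharp.

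**Few responses from many contexts.** For binary responses, Tian et al. (2017) and Vinayak et al. (2019) obtain the rates $1/m$ and $1/\sqrt{m\log N}$ for learning the population of response probabilities. The scale $M$ comes from their work. Vinayak et al. prove the bound of Lemma 3 below for Chebyshev polynomials. Aiyer and Shao (2026) study repetition per context for Bradley–Terry preferences, where the target is average utility.

**Techniques.** Polynomial estimators and moment-matched priors follow Lepski et al. (1999) and Wu and Yang (2016). The reweighting by $1/y$ in Lemma 2 is also from Wu and Yang. To our knowledge, the exact resolutions, the function $G_T$, and the resulting quadratic separation between metrics and direct comparisons are new.

## C Theoretical Proofs

### C.1 Proof of Proposition 1 (Values of $G_T$)

Monotonicity is immediate. Since $\gamma$ is 1-Lipschitz in $x$, scaling down the $w_j$ shows that $G_T$ is 1-Lipschitz. In each block, $a_{tj}\le a_{t-1,j}$ for some $t$. That term vanishes and the others are at most $w_j$, so $G_T(w)\le(1-1/T)w$. Assume $w>0$ from now on.

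**(a)** Use one block of mass $w$. The sequence $(0,w)$ has value $w/2$. For $T\ge3$, put $v=w^{-1/(T-2)}$. The sequence $w\cdot(0,1,v,\dots,v^{T-2})$ has entries at most $1$ and value $\frac wT\bigl(1+(T-2)(1-1/v)\bigr)$, which gives the bound.

**(b)** Put $z=w/(3-w)\le1/2$. The sequence $(0,w,3-w)$ has value
$$
w(2-z)/3=w(2-w)/(3-w)\ge w/2 .
$$
So it remains to bound cycles of length 3. We claim that every block satisfies
$$
\sum_t\gamma(x;a_t,a_{t-1})\le(2-2z-z^2)x+z^2\sum_ta_t .
$$
Summing over blocks then bounds the value by $\frac13\bigl[(2-2z-z^2)w+3z^2\bigr]=w(2-z)/3$.

The claim is trivial if $x=0$ or all $a_t=0$. Otherwise take $x=1$ by homogeneity, and let $a\ge b$ be the two largest entries. In either cyclic order, the left side is at most $\min\{1,b\}+(1-b/a)\min\{1,a\}$. Let $f$ be this expression minus $z^2(a+b)$. We need $f\le2-2z-z^2$.

- If $a\le1$, then $f\le(1-z^2)a\le1-z^2$, which suffices because $z\le1/2$.
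- If $b\ge1$, then $f=2-b/a-z^2a-z^2b\le2-2z\sqrt b-z^2b\le 2-2z-z^2$.
- If $b\le1\le a$, then $f$ is affine in $b$. It is at most $1-z^2$ at $b=0$, and $b=1$ was just treated.

**(c)** Put $z=2-\sqrt3$ and $\eta=1-2z=(1-z^2)/2$. Let $\Phi(a)=\eta(1-a)_+$. For all $a,b\ge0$,
$$
\gamma(1;a,b)-z^2a\le \eta+\Phi(b)-\Phi(a). \tag{6}
$$
There are four cases.

- If $a\le b$, the left side is nonpositive and the right side is nonnegative.
- If $b<a\le1$, the left side is at most $2\eta(a-b)\le\eta+\eta(a-b)$.
- If $1\le b\le a$, the left side is $1-b/a-z^2a\le1-2z=\eta$.
- If $b\le1\le a$, both sides are affine in $b$. At $b=0$ the inequality reads $1-z^2a\le2\eta$, and $b=1$ was just treated.

Sum (6) around the cycle, use homogeneity, and sum over blocks. This gives $G_T(1)\le\eta+z^2=2z=4-2\sqrt3$.

For equality, take $n=6$ and two blocks of masses $x$ and $1-x$, with sequences
$$
x\cdot(0,1,0,1,0,1)\quad\text{and}\quad(1-x)\cdot(0,1,1/z,0,1,1/z).
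$$
Every step attains equality in (6). Since $1/2<1<(1+1/z)/3$, some $x\in(0,1)$ makes $\sum_{t,j}a_{tj}=6$. The value is then $\eta+z^2$. ∎

### C.2 Supporting Lemma for the Lower Bounds

The next lemma gives distributions on supports of different sizes whose samples look alike. Its error must be $o(1/N)$ even when $N$ is arbitrarily large.

**Lemma 2 (Indistinguishable nested supports).** Assume (2). Fix $\mu<\beta<1$ and $1=\rho_1>\dots>\rho_L>0$, and put $B=\lfloor K^\beta\rfloor$. For large $K$ there are laws $\mathbb P_1,\dots,\mathbb P_L$ as follows. Under $\mathbb P_l$, one draws sets $[B]=A_1\supseteq\dots\supseteq A_l$ and a distribution $\pi$ on $[B]$, and then takes $m$ independent draws from $\pi$.

(a) Under $\mathbb P_l$, we have $\|\pi-\mathbf 1_{A_l}/(\rho_lB)\|_1\to0$ and $|A_h|/B\to\rho_h$ for $h\le l$, in probability.

(b) The joint laws of $A_1,\dots,A_l$ and the sample under $\mathbb P_l$ and under $\mathbb P_L$ are at total variation distance $o(1/N)$.

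*Proof.* Put
$$
D=\min\{m,\lceil\log N\rceil\}+\lceil4\log K\rceil,\qquad \lambda=m/B,\qquad x_l=\lambda/\rho_l .
$$
Since $mD\le M(4\log K+2)=o(B)$, we have $\lambda D\to0$.

**Step 1: matching moments.** Take the Chebyshev–Lobatto nodes
$$
y_h=x_L+(D/10-x_L)\sin^2\frac{h\pi}{4D},\qquad h=0,\dots,2D,
$$
and let $\Lambda_h$ be their Lagrange polynomials. For large $K$ we have $y_h-y_0\ge h^2/(80D)$, so $\sum_{h\ge1}(y_h-y_0)^{-1}\le160D$. Hence for $0\le x\le y_0$,
$$
1\le\Lambda_0(x)=\prod_{h\ge1}\Bigl(1+\frac{y_0-x}{y_h-y_0}\Bigr)\le e^{160Dy_0}=1+O(\lambda D).
$$
The barycentric weights of these nodes are proportional to $(-1)^h$, halved at the two endpoints (Berrut and Trefethen, 2004). So for $h\ge1$ and large $K$,
$$
|\Lambda_h(x)|\le2\Lambda_0(x)\frac{y_0-x}{y_h-x}\le\frac{3y_0}{y_h}.
$$
The signed measures $\theta_l=\delta_{y_0}-\sum_{h\ge0}\Lambda_h(x_l)\delta_{y_h}$ therefore satisfy $\int(1+y)\,d|\theta_l|=O(\lambda D)=o(1)$. Define
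$$
\xi=\sum_l|\theta_l|,\qquad \chi_l=\frac{\delta_{x_l}+\theta_l+\xi}{1+\|\xi\|}.
$$
For every polynomial $f$ of degree at most $2D$, interpolation gives $\int f\,d(\delta_{x_l}+\theta_l)=f(y_0)$. Also $\theta_l+\xi\ge0$. So each $\chi_l$ is a probability measure on $[x_l,D/10]$, and their first $2D$ moments agree. Moreover $\chi_l\{x_l\}\to1$ and $\int y\,d\chi_l\to0$.

Let $\psi_l$ be the measure $(x_l/y)\chi_l(dy)$, completed to a probability measure by an atom at $0$. It has mean $x_l$, and $\psi_l\{x_l\}\to1$. For $1\le d\le2D$,
$$
\rho_l\int y^d\,d\psi_l=\lambda\int y^{d-1}\,d\chi_l \tag{7}
$$
does not depend on $l$. For $d=2$ it is $o(\lambda)$.

**Step 2: independent weights.** Under an auxiliary law $\mathbb Q_l$, let $(Z_k,W_k)_{k\le B}$ be i.i.d. as follows. The mark $Z_k\in\{1,\dots,l\}$ satisfies $\mathbb Q_l(Z_k\ge h)=\rho_h$. If $Z_k=l$ then $W_k\sim\psi_l$, and otherwise $W_k=0$. Put $A_h=\{k:Z_k\ge h\}$ and $W_+=\sum_kW_k$.

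By (7), for $z\le l$ and every polynomial $f$ of degree at most $2D$,
$$
\mathbb E_{\mathbb Q_l}\bigl[f(W_k)\mathbf 1\{Z_k=z\}\bigr]=\mathbb E_{\mathbb Q_L}\bigl[f(W_k)\mathbf 1\{\min(Z_k,l)=z\}\bigr]. \tag{8}
$$
The sum $W_+$ has mean $m$ and variance $o(m)$. Since $\psi_l$ has mean $x_l$,
$$
\mathbb E_{\mathbb Q_l}\|W-x_l\mathbf 1_{A_l}\|_1=2B\rho_l\int(x_l-y)_+\,d\psi_l\le2m\bigl(1-\psi_l\{x_l\}\bigr)=o(m).
$$
Put $\pi=W/W_+$, chosen arbitrarily if $W_+=0$. These estimates and the law of large numbers give (a) under $\mathbb Q_l$.

**Step 3: removing the effect of normalization.** Let $e_D(y)=\sum_{d\le D}(-y)^d/d!$. For $0\le y\le D/10$,
$$
|e^ye_D(y)-1|\le e^y\frac{y^{D+1}}{(D+1)!}\le e^{D/10}(e/10)^D\le e^{-D}. \tag{9}
$$
Since $Be^{-D}\to0$, uniformly in the weights we have
$$
\omega:=(W_+/m)^me^m\prod_ke_D(W_k)=(1+o(1))\,(W_+/m)^me^{m-W_+}.
$$
The factor $(W_+/m)^me^{m-W_+}$ is at most $1$. It tends to $1$ in probability, because $(W_+-m)^2/m\to0$ in probability. Thus $C_l:=\mathbb E_{\mathbb Q_l}\omega\to1$.

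Define $\mathbb P_l$ by the density $\omega/C_l$ with respect to $\mathbb Q_l$, followed by sampling from $\pi$. This density is at most $1+o(1)$, so (a) still holds.

Let $X$ be the count vector of the sample. The factor $W_+^m$ in $\omega$ cancels the denominator of the multinomial likelihood. So for every count vector $v$ with sum $m$,
$$
\mathbb P_l(Z=z,X=v)=\frac{m!\,e^m}{m^mC_l}\prod_k\frac{\mathbb E_{\mathbb Q_l}\bigl[W_k^{v_k}e_D(W_k)\mathbf 1\{Z_k=z_k\}\bigr]}{v_k!}. \tag{10}
$$
By (8), the conditional law of $(A_1,\dots,A_l,X)$ given $E=\{\max_kX_k\le D\}$ is the same under $\mathbb P_l$ and $\mathbb P_L$.

If $D\ge m$, then $E$ is certain. Otherwise $e^{-D}\le1/(NK^4)$. In that case use (9) to compare (10) with independent Poisson counts of means $W_k$. We have $m!e^m/m^m\le e\sqrt m$ and $\Pr\{\operatorname{Poi}(y)>D\}\le y^{D+1}/(D+1)!\le e^{-D}$. Since $m,B\le K$ for large $K$, for every $l$,
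$$
\mathbb P_l(E^c)=O(\sqrt m\,Be^{-D})=o(1/N).
$$
Given the counts and the sets, the order of the sample is uniform. This proves (b). ∎

**Assembling contexts.** Both lower bounds use the following setup. Given $0<w'<w$, choose $\beta\in(\mu,1)$ with $w'\beta<s$, which is possible by (3). Take a fixed number of disjoint blocks of $B$ actions, with fixed masses $w_j$ satisfying $\sum_jw_j\le w'$. Add two further actions, an *anchor* and a *spare*. All of these fit among the $K$ actions when $K$ is large.

A *world* assigns a level $l_j\le L$ to each block. Independently for every context $i$ and block $j$, draw sets $A^{ij}_h$ for $h\le l_j$ and a distribution $\pi^{ij}$ from $\mathbb P_{l_j}$. Let $p_i$ equal $w_j\pi^{ij}$ on block $j$, with the remaining mass on the anchor. The *reference world* uses level $L$ in every block. We need three facts.

**(F1)** In every context, $H(p_i)\le O(1)+w'\log B\le s\log K$ for large $K$.

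**(F2)** The joint law of $Y$ and all the sets drawn in a world is within $o(1)$, in total variation, of their law in the reference world. Indeed, $Y$ can be generated from $m$ draws of each $\pi^{ij}$ by choosing the block of each response with probabilities $w_j$. This operation is the same in all worlds, and the $O(N)$ errors from Lemma 2(b) sum to $o(1)$.

**(F3)** If a bounded per-context quantity converges in probability to a constant, so does its average over contexts. This holds because the contexts are identically distributed and the convergence also holds in $L^1$.

### C.3 Proof of Theorem 1 (Every Metric Loses the Whole Hidden Mass)

Choose $w'\in(0,w)$ and $\rho\in(0,1)$ with $w'(1-\rho)>w-\delta$. Use $L=n+1$, $\rho_l=\rho^{\,l-1}$, and $n$ blocks of mass $w'/n$. For $t,j\in\mathbb Z_n$, let $l(t,j)\in\{1,\dots,n\}$ be congruent to $t+j$.

In context $i$, simulator $q^t$ puts mass $1-w'$ on the anchor. In block $j$, it spreads mass $w'/n$ uniformly on $A^{ij}_{l(t,j)}$, or on the whole block if that set is empty.

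World $t$ gives block $j$ the level $l(t,j)$, except that the one block with $l(t,j)=1$ gets level $n+1$. All the sets that define $q^t$ and $q^{t-1}$ are drawn in this world.

By Lemma 2(a), at level $l$ the overlap of $\pi$ with the uniform distribution on $A_h$ tends to $\rho^{\,l-h}$ for $h\le l$. In world $t$, the simulator $q^t$ has the target's level in all blocks but one. The simulator $q^{t-1}$ is exactly one level below the target in every block. By (F3),
$$
\operatorname{Err}(q^t)\le w'/n+o_P(1),\qquad \operatorname{Err}(q^{t-1})=w'(1-\rho)+o_P(1). \tag{11}
$$

In the reference world, all $n$ simulators are defined. The inequalities $S(q^t,Y)<S(q^{t-1},Y)$ cannot hold for all $t\in\mathbb Z_n$ at once. So for some $t$ the inequality fails with reference probability at least $1/n$. By (F2), it fails in world $t$ with probability at least $1/n-o(1)$.

In world $t$, conditionally on $(p,q^t,q^{t-1})$, the data are independent draws from $p$. By (11) and (F1), this triple meets the error and entropy requirements with probability $1-o(1)$. Hence some triple meeting them has conditional failure probability at least $1/n-o(1)$. ∎

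### C.4 Proof of Theorem 2 (Lower Bound for Joint Ranking)

By continuity of $G_T$, there is a cycle of length $n\le T$, mass at most some $w'<w$, and value $g>\varepsilon$. Delete the blocks with $w_j=0$. Replace each remaining block by its $n$ cyclic shifts, with all masses divided by $n$. Then for every $t$,
$$
\sum_ja_{tj}\le1,\qquad \sum_j\gamma(w_j;a_{tj},a_{t-1,j})=g.
$$
In every context, let $q^t$ spread mass $a_{tj}$ uniformly on block $j$ and put its remaining mass on the spare action. These simulators are deterministic. If $n<T$, complete the list with copies of $q^0$.

Fix $\rho_*\in(0,1)$ with $g-\rho_*>\varepsilon$, and put
$$
\rho_{tj}=\begin{cases}\min\{1,w_j/a_{tj}\}&\text{if }a_{tj}>a_{t-1,j},\\ \rho_*&\text{otherwise.}\end{cases}
$$
Apply Lemma 2 to the distinct values among $1$ and the $\rho_{tj}$. World $t$ gives block $j$ the level that corresponds to $\rho_{tj}$.

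By Lemma 2(a), the overlap of $w_j\pi^{ij}$ with mass $a$ spread uniformly on the block tends to $\min\{w_j,\rho_{tj}a\}$. If $a_{tj}>a_{t-1,j}$, the limiting advantage of $q^t$ over $q^{t-1}$ on the block is therefore
$$
\rho_{tj}(a_{tj}-a_{t-1,j})=\gamma(w_j;a_{tj},a_{t-1,j}).
$$
Otherwise $\gamma$ vanishes, and the limiting advantage is at least $-\rho_*a_{t-1,j}$. By (F3), in world $t$,
$$
\operatorname{Err}(q^{t-1})-\operatorname{Err}(q^t)\ge g-\rho_*-o_P(1).
$$

For some $t$, the rule ranks $q^{t-1}$ or a copy of it first with reference probability at least $1/n$. By (F2), it does so in world $t$ with probability at least $1/n-o(1)$. The gap above exceeds $\varepsilon$ with probability $1-o(1)$. Conditioning on $p$ and using (F1) gives the required instance. ∎

### C.5 Proof of Lemma 1 (Estimable Functionals)

We use two classical results (DeVore and Lorentz, 1993).

*Jackson's theorem.* An even, $2\pi$-periodic, $A$-Lipschitz function is uniformly within $CA/(d+1)$ of a cosine polynomial of degree at most $d$, where $C$ is an absolute constant.

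*Bernstein's growth bound.* If $\deg Q\le d$ and $|Q|\le1$ on $[0,1]$, then for complex $\zeta\ne0$,
$$
\bigl|Q\bigl((2-\zeta-\zeta^{-1})/4\bigr)\bigr|\le\max\{|\zeta|,|\zeta|^{-1}\}^d.
$$

**Lemma 3 (Bernstein coefficients).** Let $n\ge1$, $\deg Q\le d\le n$, and $|Q|\le1$ on $[0,1]$. Write $Q(x)=\sum_{h=0}^nb_h\binom nhx^h(1-x)^{n-h}$. Then $|b_h|\le(n+1)e^{d^2/n}$ for all $h$.

*Proof.* We have $b_0=Q(0)$ and $b_n=Q(1)$, so let $0<h<n$ and put $\rho=h/(n-h)$. The number $b_h\binom nh$ is the coefficient of $z^h$ in the polynomial $P(z)=(1+z)^nQ(z/(1+z))$.

For $|z|=\rho$ with $z\ne-1$, write $z=y^2$ and $\zeta=(1+\mathrm iy)/(1-\mathrm iy)$. Then $z/(1+z)=(2-\zeta-\zeta^{-1})/4$. The two numbers $|1\pm\mathrm iy|^2$ equal $(1+\rho)(1\pm u)$ in some order, for some $u\in[0,1)$. The growth bound gives
$$
\frac{|P(z)|}{(1+\rho)^n}\le(1+u)^{(n+d)/2}(1-u)^{(n-d)/2}\le e^{du-nu^2/4}\le e^{d^2/n},
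$$
where we used $\log(1+v)\le v-v^2/4$ on $(-1,1]$. Cauchy's estimate now gives
$$
|b_h|\binom nh\frac{\rho^h}{(1+\rho)^n}\le e^{d^2/n}.
$$
The factor multiplying $|b_h|$ is the probability of the mode of $\operatorname{Bin}(n,h/n)$, so it is at least $1/(n+1)$. ∎

*Proof of Lemma 1.* Let $X_{ik}$ be the counts. Changing one response changes the plug-in estimator $N^{-1}\sum_{i,k}F_{ik}(X_{ik}/m)$ by at most $2/(Nm)$. By the Efron–Stein inequality, its variance is at most $2/(Nm)\to0$. If $\tau=1$, it is unbiased and we are done.

Now let $\tau=K^{-\nu}$ with $0<\nu<\mu$. Then $M\tau\to\infty$ and $m\ge\sqrt M\to\infty$. Write $F_{ik}(x)=xg_{ik}(x)$. Each $g=g_{ik}$ is bounded by $1$, is constant on $[0,\tau]$, and satisfies $|g'(x)|\le2/x$ almost everywhere. Hence
$$
|g(x)-g(x')|\le4\tau^{-1/2}\bigl|\sqrt x-\sqrt{x'}\bigr|. \tag{12}
$$
For $X\sim\operatorname{Bin}(m,x)$, $X'\sim\operatorname{Bin}(m-1,x)$ and any function $f$,
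$$
\mathbb E[(X/m)f(X)]=x\,\mathbb Ef(1+X'). \tag{13}
$$

**Case $N\le m^8$.** Here $M\le m(1+8\log m)$, so $m\tau\to\infty$. Use the plug-in estimator. Put $a=\mathbb E(1+X')\in[mx,mx+1]$. Then
$$
\mathbb E\bigl|\sqrt{1+X'}-\sqrt{mx}\bigr|\le\frac{\mathbb E|1+X'-a|}{\sqrt a}+1\le2 .
$$
By (12) and (13), the term $(i,k)$ has bias at most $8p_{ik}/\sqrt{m\tau}$. The total bias is at most $8/\sqrt{m\tau}\to0$.

**Case $N>m^8$.** Put $d=\lfloor\sqrt M/4\rfloor\le m-1$. By (12), the function $\varphi\mapsto g_{ik}(\sin^2(\varphi/2))$ is $2\tau^{-1/2}$-Lipschitz. Jackson's theorem gives a polynomial $Q_{ik}$ of degree at most $d$ with
$$
\sup_{[0,1]}|Q_{ik}-g_{ik}|=O\bigl((M\tau)^{-1/2}\bigr)=o(1).
$$
In particular $|Q_{ik}|\le2$ on $[0,1]$ for large $K$. Let $b^{ik}_h$ be its Bernstein coefficients of order $m-1$. Since $d^2/(m-1)\le\frac18\log(eN)$, Lemma 3 gives $|b^{ik}_h|\le2m(eN)^{1/8}\le3N^{1/4}$. Use the estimator
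$$
\frac1N\sum_i\ \sum_{k:X_{ik}\ge1}\frac{X_{ik}}m\,b^{ik}_{X_{ik}-1}.
$$
By (13), its mean is $N^{-1}\sum_{i,k}p_{ik}Q_{ik}(p_{ik})$, so its bias is $o(1)$. The $N$ inner sums are independent and bounded by $3N^{1/4}$. Its variance is therefore at most $9N^{-1/2}\to0$. ∎

### C.6 Proof of Theorem 3 (Matching Upper Bounds)

**The hidden mass.** If $\tau\le1/4$ and $x\le1/2$, then
$$
\min\{x,\tau\}\log(1/\tau)\le x\log(1/x).
$$
This is clear for $x\le\tau$, and follows from concavity on $[\tau,1/2]$. At most one action in each context has probability above $1/2$. So for $\tau=K^{-\nu}$ and large $K$, condition (1) gives
$$
w_\tau\le\min\{1,\ s/\nu+\tau,\ K\tau\}.
$$
Fix $\delta>0$. Take $\tau=1$ if $\mu=0$, take $\nu$ slightly below $\mu$ if $0<\mu<1$, and take $\nu\in(1,\mu)$ if $\mu>1$. In every case $\tau$ is admissible, and $w_\tau\le w+\delta$ for large $K$, uniformly over $p$.

**The metric.** Choose $\delta<\varepsilon-w$. If $\operatorname{Err}(q)+\varepsilon\le\operatorname{Err}(q')$, then (4) gives
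$$
V(q)-V(q')\ge\varepsilon-w-\delta>0.
$$
By Lemma 1, $\hat V(q)>\hat V(q')$ with probability tending to one, uniformly.

**The ranking rule.** We first show that
$$
\operatorname{Err}(q^u)-\operatorname{Err}(q^t)\le U(t,u). \tag{14}
$$
Rounding removes mass at most $\sum_k\sigma_{ik}/r=T/r$ from a simulator in each context. Hence
$$
R(q^t)-R(q^u)\le R(\tilde q^t)-R(\tilde q^u)+T/r .
$$
For $0\le b<a$ we have $\min\{x,b\}\ge(b/a)\min\{x,a\}$. So for all $x,a,b\ge0$,
$$
\min\{x,a\}-\min\{x,b\}\le\gamma(x;a,b).
$$
Within a type $c$ with $c_t>0$, the ratio $\tilde q^u_{ik}/\tilde q^t_{ik}$ is constant and equals $a_{uc}/a_{tc}$. A sum of minima is at most the minimum of the sums. So this type contributes at most $\gamma(w_c;a_{tc},a_{uc})$ to $R(\tilde q^t)-R(\tilde q^u)$. A type with $c_t=0$ contributes at most $0$. Together with (4) and (5), this proves (14).

Choose $\delta$, $r$ and $\varepsilon'$ with $G_T(w)+\delta+T/r<\varepsilon'<\varepsilon$. Around any directed cycle of distinct simulators, the $V$ terms in (5) cancel. Also $\sum_cw_c=w_\tau$ and $\sum_ca_{tc}\le1$. By Definition 3 and Proposition 1, the mean of $U$ around the cycle is at most
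$$
G_T(w_\tau)+T/r<\varepsilon'.
$$
So the graph with an arc $t\to u$ whenever $t\ne u$ and $U(t,u)\ge\varepsilon'$ is acyclic. In a topological order of this graph, $U(t,u)<\varepsilon'$ whenever $u$ is ahead of $t$.

The number of types is bounded, and $\gamma$ is 1-Lipschitz in $x$. Lemma 1 therefore gives $\max_{t,u}|\hat U(t,u)-U(t,u)|<(\varepsilon-\varepsilon')/2$ with probability tending to one, uniformly. On this event, the order chosen by the rule has $U(t,u)<\varepsilon$ whenever $u$ is ahead of $t$. By (14), it is $\varepsilon$-correct. ∎
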